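\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{{\mathrm{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{{\sc Sampling decomposable graphs in polynomial time:\\ when it can and cannot be done}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian graphical models are often assumed decomposable in order to make full Bayesian model determination feasible. We prove two results on whether the assumption achieves this. The first is positive. If the true graph has bounded treewidth and its edges are strong enough, then under a sufficient edge penalty the posterior distribution over all decomposable graphs can be sampled, summed and maximized in polynomial time. The true graph need not be decomposable, the prior places no bound on clique sizes, and the number of variables may far exceed the sample size. The second result is negative. Without the condition on edge strength there is no polynomial-time approximate sampler unless $\mathrm{NP}=\mathrm{RP}$, even if the data are a random sample from a decomposable Markov chain of order four and the sampler is told the true parameters. This holds for sparsity priors and for the uniform prior on graphs.

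\vspace{5mm}

\noindent {\small {\em Some key words:}
computational complexity, graphical model, hyper inverse Wishart distribution, minimal triangulation, model determination, treewidth.}
\end{abstract}

\section{Decomposable models and the cost of inference}

\subsection{Introduction}

When a conditional independence graph is decomposable and the prior is conjugate, the marginal likelihood is an explicit product over cliques and separators. Giudici and Green (1999) and Green and Thomas (2013) used this factorisation to build Markov chains on decomposable graphs whose individual steps are very cheap. The latter authors argued that this advantage justifies what is otherwise a severe restriction on the model. They also observed, with data from a second order Markov chain, that one misplaced edge can hold all their samplers for a time in the wrong part of the graph space. It is natural to ask whether the posterior distribution can be sampled in polynomial time at all, by any method, when the data come from a simple model.

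We answer this question in two parts. Theorem~\ref{thm:easy} gives a polynomial-time sampler when the true graph has bounded treewidth and no weak edges. This is not just a matter of recovering the true graph. If that graph is not decomposable it has prior probability zero, and there may be exponentially many triangulations competing for the posterior mass. We show that nearly all the mass lies on minimal triangulations with small cliques, and that a class containing these can be sampled exactly. Concentration on minimal triangulations was proved by Niu et al.\ (2021) when the number of variables grows more slowly than the cube root of the sample size; our version allows it to grow exponentially.

Theorem~\ref{thm:hard} shows that the condition on edge strength cannot simply be dropped. We exhibit decomposable Markov chains of order four for which a draw from the posterior, given a typical sample, solves an NP-hard problem. On such data no improvement to the moves, the state variable or the starting point of a sampler can be expected to help. The difficulty in these examples comes from the requirement of decomposability: a variable may be attached to just two others only if those two are joined.

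Sections 2 and 3 establish the positive result, and Section 4 the negative one. Related work is discussed in Section 5, and the supporting propositions are proved in the appendices.

\subsection{Preliminaries on decomposable graphs and triangulations}
\label{sec:prelim}

Graphs have vertex set $V=\{1,\ldots,p\}$, $p\geq 3$, or a subset of it, and set operations on graphs refer to their edges. We write $|G|$ for the number of edges, $G[A]$ for the subgraph induced by $A$, and $\omega(G)$ for the size of a largest clique. A clique is a maximal complete set. For background see Lauritzen (1996).

Given an ordering of the vertices, let $S_v$ be the set of earlier neighbours of $v$. The ordering is perfect if every $S_v$ is complete. A graph is decomposable, that is, has no chordless cycle of length four or more, exactly when it has a perfect ordering, and such an ordering can begin with any given complete set. Gluing decomposable graphs along a common complete set gives a decomposable graph.

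For a perfect ordering, form a rooted forest by making $v$ a child of the last member $u$ of $S_v$, if there is one. Let $T_v$ consist of $v$ and its descendants. Since $S_v\subseteq S_u\cup\{u\}$, induction shows that
\begin{equation}\label{eq:forest}
\text{all members of $S_v$ are ancestors of $v$, and every edge leaving $T_v$ ends in $S_v$.}
\end{equation}

A triangulation of a graph $H$ is a decomposable graph on the same vertices that contains $H$. It is minimal if no proper subgraph is a triangulation. The treewidth of $H$ is the least value of $\omega(G)-1$ over triangulations $G$.

The prime components of $H$ are the maximal vertex sets inducing a connected subgraph with no complete separator. They cover all vertices and edges, and can be ordered so that each meets the union of its predecessors in a complete subset of one of them (Leimer, 1993). We let $L=L(H)$ be the maximum, over vertices $v$, of the size of the union of the prime components containing $v$. For decomposable $H$ this is the maximum degree plus one, and for a cycle it is the length.

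\subsection{The model and the main results}

The data $Y$ are $n$ independent observations from $N_p(0,\Sigma)$. Write $K=\Sigma^{-1}$. The true graph $H$ has an edge $ij$ when $K_{ij}\neq0$, and the strength of this edge is the absolute partial correlation $|K_{ij}|/(K_{ii}K_{jj})^{1/2}$.

The analysis uses a prior proportional to $\exp(-\beta|G|)$, $\beta\geq0$, on all decomposable graphs. Given $G$, the variance matrix has the hyper inverse Wishart prior with fixed shape $\delta>0$ and identity scale matrix (Dawid and Lauritzen, 1993). Let $m(Y_A)$ be the marginal density of the columns $A$ of $Y$ under the corresponding inverse Wishart prior. The posterior distribution is
\begin{equation}\label{eq:post}
\pi(G)\ \propto\ e^{-\beta|G|}\,\frac{\prod_{C}m(Y_C)}{\prod_{S}m(Y_S)},
\end{equation}
where the products are over the cliques and separators of $G$, with multiplicity. Constants $c_1,c_2,\ldots$ depend only on $\delta$ unless otherwise stated.

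When $H$ has treewidth at most $k\geq1$, put $w=5k+4$, and let $\T$ be the set of minimal triangulations $G$ of $H$ with $\omega(G)\leq w$.

\begin{theorem}\label{thm:easy}
There is a constant $c_1$ with the following property. Suppose that $H$ has treewidth at most $k$ and maximum degree $d$, that its edges have strength at least $\theta\in(0,1)$, and that the eigenvalues of $\Sigma$ lie in $[1/\ell,e^\ell]$, where $\ell\geq\log p$. Put $\alpha=\beta+\frac12\log n$, and assume that
\begin{equation}\label{eq:cond}
\alpha\geq c_1k^2\ell,\qquad n\theta^2\geq c_1k^4\min(L^2,p)\,\alpha .
\end{equation}
Then the following hold with probability at least $1-c_1/p$.
\begin{enumerate}
\item[(a)] We have $\pi(\T)\geq1-2/p$, and every mode of $\pi$ lies in $\T$.
\item[(b)] The algorithm of Section~\ref{sec:sampler}, given $Y$, $k$, $d$ and $\theta$, draws independent graphs from a distribution within total variation distance $2/p$ of $\pi$. It also finds a mode of $\pi$, and the normalizing constant in \eqref{eq:post} to relative error $2/p$.
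\end{enumerate}
The algorithm uses $np^{O(k)}$ arithmetic operations if $n\geq2p$, and $np^{O(k+d)}$ in any case.
\end{theorem}

We shall see that $d<k/\theta^2$, so the cost is always polynomial for fixed $k$ and $\theta$. Suppose also that the eigenvalues are bounded away from zero and infinity, and that $\beta$ is a suitable multiple of $\log p$. Then a sample size of order $\log p$ suffices when $L$ is bounded, and one of order $p\log p$ suffices for any $L$. The uniform prior, $\beta=0$, is covered once $n$ exceeds a fixed power of $p$.

\begin{theorem}\label{thm:hard}
Fix a rational $\gamma>0$ and let $n=\lceil p^\gamma\rceil$. There is an integer $c_2$, depending on $\gamma$ and $\delta$, with the following property. Let $0\leq\beta\leq(\log p)^2$, and suppose that either
\[
\text{\rm(i)}\ \ \beta\geq c_2\log p\ \text{ and }\ \rho=1,\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \gamma>1\ \text{ and }\ \rho=p^{c_2}.
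\]
Consider the rational matrices $\Sigma$ with eigenvalues in $[\rho,\rho n^3]$ for which $K_{ij}=0$ whenever $|i-j|>4$, and for which $H$ is decomposable with treewidth at most three. Suppose a randomized polynomial-time algorithm, given $Y$ and $\Sigma$, outputs a graph whose distribution is at expected total variation distance at most $1/2$ from $\pi$, for every such $\Sigma$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The expectation is over $Y$, of which the algorithm may read polynomially many digits. Case (i) includes high-dimensional problems, and case (ii) includes the uniform prior.

\section{Local perturbations to decomposable graphs}

\subsection{Measuring the size of a perturbation}

Let $\phi$ be a real function on subsets of $V$, with $\phi(\emptyset)=0$, and write $\phi(A)=\sum_{A'\subseteq A}\hat\phi(A')$ by M\"obius inversion. For decomposable $G$ and any perfect ordering,
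\begin{equation}\label{eq:phi}
\phi(G):=\sum_C\phi(C)-\sum_S\phi(S)
=\sum_v\{\phi(S_v\cup\{v\})-\phi(S_v)\}
=\sum_{A\text{ complete in }G}\hat\phi(A).
\end{equation}
In particular $\pi(G)\propto\exp\psi(G)$, where $\psi(A)=\log m(Y_A)-\beta|A|(|A|-1)/2$.

For two decomposable graphs, let $Z=Z(G,G')$ be the union of all vertex sets that are complete in exactly one of them. The last expression in \eqref{eq:phi} gives
\begin{equation}\label{eq:local}
\phi(G)-\phi(G')=\phi(G[Z])-\phi(G'[Z]).
\end{equation}
Clearly $Z(G,G'')\subseteq Z(G,G')\cup Z(G',G'')$. We measure the perturbation by
\[
z(G,G')=|Z|+|G[Z]|+|G'[Z]|.
\]
A triple $(Z,G[Z],G'[Z])$ of size $z$ is a selection of $z$ objects from $p+2\binom p2=p^2$, so there are at most $p^{2z}$ such triples. The triple and $G'$ together determine $G$.

\subsection{Splitting large cliques}

The disconnect move of Green and Thomas (2013) splits a clique when its neighbours in the junction tree permit this. We need to split any large clique, whatever its neighbours, and so must let the change spread along the tree. The next result says that the spread is paid for by edges saved.

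\begin{proposition}\label{prop:thin}
Let $F$ have treewidth at most $k$, and let $G$ be a triangulation of $F$. There is a minimal triangulation $G'$ of $F$ with $\omega(G')\leq w$ and
\[
|Z(G,G')|\leq 6w\,(|G|-|G'|).
\]
\end{proposition}

The graph $G'$ need not be a subgraph of $G$. The splitting operation is that of Bellenbaum and Diestel (2002), and the idea of charging the altered part of the tree to a potential is due to Korhonen (2021). What we need in addition is that the number of edges can serve as the potential, and that it controls $Z(G,G')$.

\subsection{Restoring missing edges}

A general decomposable graph may also omit edges of $H$. These can be restored by changing only the prime components in which they lie.

\begin{proposition}\label{prop:repair}
Let $H$ have treewidth at most $k$, and let $G$ be any decomposable graph. Let $\nu$ be the size of a largest matching in $H\setminus G$, and put $b=\min(2L\nu,p)$. There is a graph $G'\in\T$ for which $x=|G|-|G'|+2kb$ satisfies
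\[
x\geq kb,\qquad z(G,G')\leq14w^2x .
\]
\end{proposition}

Both propositions are proved in Appendix 1.

\section{A direct sampler}
\label{sec:sampler}

\subsection{Comparing the posterior probabilities of two graphs}

Let $f$ be the true density, and let $f_G(y)=\prod_v f(y_v\mid y_{S_v})$. This is a Gaussian density that is Markov with respect to $G$, and it equals $f$ if $G\supseteq H$. We measure the lack of fit of $G$ by the Bhattacharyya distance for a single observation,
\[
B(G)=-\log\int(f_Gf)^{1/2}\ \geq 0 .
\]
The next two results are used for both theorems, and are proved in Appendix 2.

\begin{proposition}\label{prop:compare}
There is a constant $c_3$ with the following property. Let the eigenvalues of $\Sigma$ lie in $[\rho/\ell,\rho e^\ell]$, where $\rho\geq1$ and $\ell\geq\log p$, and put $\alpha=\beta+\log(\rho n^{1/2})$. Suppose that $\rho=1$ or $n\geq c_3p\ell$. With probability at least $1-c_3/p$,
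\begin{equation}\label{eq:compare}
\log\frac{\pi(G)}{\pi(G')}\leq-\alpha(|G|-|G'|)-2nB(G)+c_3\ell\,z(G,G')
\end{equation}
simultaneously for all decomposable $G$ and all triangulations $G'$ of $H$ with $c_3\,\omega(G')\ell\leq n$.
\end{proposition}

\begin{proposition}\label{prop:fit}
Let $G$ be decomposable and $0<\theta<1$.
\begin{enumerate}
\item[(a)] If $H\setminus G$ contains $j$ disjoint edges of strength at least $\theta$, whose end vertices span no other edge of $G\cup H$, then $B(G)\geq j\theta^2/20$.
\item[(b)] If $S$ separates $u$ from $v$ in $G$, and the true partial correlation of $u$ and $v$ given $S$ has modulus at least $\theta$, then $B(G)\geq\theta^2/20$.
\end{enumerate}
\end{proposition}

The error term in \eqref{eq:compare} is proportional to the size of the perturbation, and not to $p$. This is why we compare each graph with a nearby triangulation of its own, instead of with a single reference graph.

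\subsection{Concentration of the posterior}

We now prove Theorem~\ref{thm:easy}(a). Work on the event in Proposition~\ref{prop:compare}, with $\rho=1$. By \eqref{eq:cond}, inequality \eqref{eq:compare} applies to every $G'\in\T$. Given $G\notin\T$, take $G'$, $\nu$, $b$ and $x$ from Proposition~\ref{prop:repair}, and write $z=z(G,G')\geq1$. We claim that
\begin{equation}\label{eq:gain}
\alpha(|G|-|G'|)+2nB(G)\geq\alpha x/2 .
\end{equation}
Since $|G|-|G'|=x-2kb$, this is immediate if $x\geq4kb$.

Suppose then that $x<4kb$, so that $\nu\geq1$. Let $M$ be the vertex set of a largest matching in $H\setminus G$. Every edge of $G\cup H$ lies in $G'$ or in $G[Z]$, so at most $2\nu w+z$ of them lie within $M$. Say that two edges of the matching conflict if an edge of $G\cup H$ joins them. By Tur\'an's theorem and the inequalities $\nu\leq b/2\leq x/2$, there are $j$ edges of the matching with no conflicts, where
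\[
j\geq\frac{\nu^2}{\nu+2(2\nu w+z)}\geq\frac{\nu^2}{30w^2x}\geq\frac{b}{480kw^2L^2}.
\]
The last step uses $\nu\geq b/(2L)$. We also have $j\geq1\geq b/p$. Proposition~\ref{prop:fit}(a) and \eqref{eq:cond} therefore give
\[
2nB(G)\geq\frac{n\theta^2b}{4800kw^2\min(L^2,p)}\geq2kb\alpha
\]
when $c_1$ is large, because $w\leq9k$. This proves \eqref{eq:gain}.

Combining \eqref{eq:compare} and \eqref{eq:gain} with $x\geq z/(14w^2)$, we obtain
\[
\log\frac{\pi(G)}{\pi(G')}\leq-z\left(\frac{\alpha}{28w^2}-c_3\ell\right)\leq-3z\log p .
\]
In particular $G$ is not a mode. At most $p^{2z}$ graphs are assigned to a given $G'$ with a given value of $z$, so
\[
1-\pi(\T)\leq\sum_{G'\in\T}\pi(G')\sum_{z\geq1}p^{2z}p^{-3z}\leq2/p .
\]

\subsection{An exact recursion}

Suppose for the moment that $H$ is known, and write $N(A)$ for the set of vertices outside $A$ having an $H$-neighbour in $A$. Recursions over separators and components are a standard way to optimize over triangulations (Arnborg et al., 1987; Bouchitt\'e and Todinca, 2001). For sampling, we must also ensure that each graph is produced only once, however many junction trees it has.

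A block is a non-empty set $C$, connected in $H$, with $|N(C)|\leq w$. Write $S=N(C)$, and let $t$ be the least vertex of $C$. A non-empty set $Q\subseteq C$ is admissible if $|S\cup Q|\leq w$ and one of the following holds:
\begin{enumerate}
\item[(a)] $Q=\{t\}$;
\item[(b)] $t\notin Q$, and the component $D_t$ of $H[C\setminus Q]$ containing $t$ has $Q\subseteq N(D_t)$ and $S\not\subseteq N(D_t)$.
\end{enumerate}
Define a class $\G(C)$ of graphs on $C\cup S$ recursively. Choose an admissible $Q$ and make $S\cup Q$ complete. Then, for each component $D$ of $H[C\setminus Q]$, add a graph from $\G(D)$. Let $\G$ be the class of unions of one graph from $\G(C)$ for each connected component $C$ of $H$.

\begin{proposition}\label{prop:unique}
Every member of $\G$ is a triangulation of $H$ and arises from exactly one set of choices. Moreover $\T\subseteq\G$.
\end{proposition}

The proof is in Appendix 3. By \eqref{eq:phi}, the sums $\Psi(C)=\sum_{G\in\G(C)}\exp\{\psi(G)-\psi(S)\}$ therefore satisfy
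\begin{equation}\label{eq:rec}
\Psi(C)=\sum_{Q\text{ admissible}}\exp\{\psi(S\cup Q)-\psi(S)\}\prod_{D}\Psi(D).
\end{equation}
A block is determined by its neighbourhood and one of its vertices, so there are $p^{O(k)}$ pairs $(C,Q)$. We evaluate \eqref{eq:rec} in order of increasing $|C|$.

To draw a graph, start from the components of $H$, and in each block choose $Q$ with probability proportional to its term in \eqref{eq:rec}. The result has distribution exactly $\pi(\cdot\mid\G)$. The product of $\Psi(C)$ over components of $H$ is $\sum_{G\in\G}\exp\psi(G)$, and replacing sums by maxima finds the best graph in $\G$. Since $\G\supseteq\T$, part (b) of Theorem~\ref{thm:easy} follows from part (a) once $H$ has been found. All terms in \eqref{eq:rec} are non-negative, so rounding errors cause no cancellation.

\subsection{Finding the true graph}

If $n\geq2p$, we threshold the sample partial correlations at $\theta/2$. Each is distributed as an uncentred sample correlation based on $n-p+2$ observations. It is therefore within $\theta/2$ of its population value except with probability exponentially small in $n\theta^2$, and \eqref{eq:cond} allows a union bound over all pairs.

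Otherwise we use the method of Misra et al.\ (2020). Given $d$ and $\theta$, it recovers $H$ in $np^{O(d)}$ operations, with probability at least $1-1/p$, once $n$ exceeds an absolute constant times $d\theta^{-2}\log p$. It requires no condition on eigenvalues. The requirement on $n$ follows from \eqref{eq:cond}, because $d<L\leq p$. This completes the proof of Theorem~\ref{thm:easy}.

To see that $d<k/\theta^2$, note that $H$ is $(k+1)$-colourable, so a vertex of degree $d$ has at least $d/k$ pairwise non-adjacent neighbours. Since $K$ is positive definite, the squared strengths of the edges to these neighbours sum to less than one.

\section{Markov chain data on which sampling is hard}

\subsection{Introduction}

We prove Theorem~\ref{thm:hard} by a reduction from vertex cover. Let $\Gamma$ be a cubic graph with $r$ vertices and $3r/2$ edges, and let $\tau$ be the least size of a set of vertices meeting every edge. By Alimonti and Kann (2000), there is an absolute constant $\epsilon\in(0,1)$ such that finding a cover of size at most $\tau+\epsilon r$ is NP-hard.

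Our chain carries a three-dimensional state almost unchanged, and emits one noisy linear reading of it for each edge of $\Gamma$. In general a reading needs three neighbours to explain it. Two will do if they form one of two special pairs, which correspond to the ends of that edge. Decomposability forces any pair used in this way to be joined, at the cost of one edge, and so the most economical graphs encode small covers.

Put $N=5r$. In this section $\poly$ denotes a positive quantity bounded by $N^c$, for an absolute constant $c$ that may change between occurrences. We take $p$ to be a fixed integer power of $N$, large enough that $n=\lceil p^\gamma\rceil$ exceeds each of the finitely many powers of $N$ required below. Limits are as $r\to\infty$.

\subsection{Construction of the chain}

Choose integers $0<x_1<\cdots<x_N\leq N^6$ and put $a_t=(1,x_t,x_t^2)^\tr$. Any three of these vectors are linearly independent, and projectively they are points on a conic. We require that no three chords with six distinct end points be concurrent. This can be arranged greedily in polynomial time. Two chords with distinct end points meet off the conic, and the line from their intersection to a fifth point meets the conic in at most one further point. Hence fewer than $N^5$ values are forbidden for each new $x_t$.

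To vertex $i$ of $\Gamma$ assign the pair $P_i=\{5i-4,5i\}$. To the edge $e=ij$ assign the non-zero integer vector
\[
b_e=(a_{5i-4}\times a_{5i})\times(a_{5j-4}\times a_{5j}),
\]
which represents the intersection of the two chords. For distinct $s$ and $t$,
\begin{equation}\label{eq:general}
\det(b_e,a_s,a_t)=0\quad\text{if and only if}\quad\{s,t\}\in\{P_i,P_j\}.
\end{equation}
Indeed, a chord sharing just one end point with $P_i$ or $P_j$ meets that chord only on the conic, and the remaining chords are excluded by the choice of the $x_t$.

Let $D$ be the $(N-3)\times N$ matrix of third divided differences at consecutive nodes. Its row $t$, for $4\leq t\leq N$, has entries $\prod_{u\neq s}(x_s-x_u)^{-1}$, where $s$ and $u$ range over $\{t-3,\ldots,t\}$, and zeros elsewhere. These four entries alternate in sign and have moduli in $[N^{-18},1]$, and $D$ annihilates quadratics.

Let $\xi\sim N_3(0,I)$. Define an independent vector $\zeta$ by $\zeta_1=\zeta_2=\zeta_3=0$ and $D\zeta\sim N(0,I)$. Recovering $\zeta$ from $D\zeta$ takes three cumulative sums with weights at most $N^6$, so each $\zeta_t$ has variance at most $\poly$. Number the edges of $\Gamma$ as $e=1,\ldots,3r/2$, and set
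\begin{equation}\label{eq:chain}
U_t=a_t^\tr\xi+\zeta_t/n,\qquad R_e=\sum_t g_{et}U_t+\varepsilon_e .
\end{equation}
Here the $\varepsilon_e$ are further independent standard normal variables, and $g_e$ is the unique vector supported on $\{3e-2,3e-1,3e\}$ with $\sum_tg_{et}a_t=b_e$. By Cramer's rule its entries are at most $\poly$ in modulus. Append independent standard normal variables to bring the total to $p$, and let $\Sigma$ be the variance matrix.

The quadratic form in the joint density of $(U,R)$ is
\begin{equation}\label{eq:form}
n^2\|DU\|^2+\|\xi\|^2+\sum_e(R_e-g_e^\tr U)^2,
\end{equation}
where $\xi$ is a linear function of $(U_1,U_2,U_3)$. The signs in $D$ rule out cancellation, so $|(D^\tr D)_{st}|\geq N^{-36}$ for $|s-t|\leq3$, and the first term of \eqref{eq:form} dominates these entries of $K$. Thus $H$ consists of the band of $3N-6$ edges $U_sU_t$ with $1\leq|s-t|\leq3$, together with edges from each $R_e$ to three consecutive $U_t$. This graph is decomposable and has treewidth three. In the order $U_1,U_2,U_3,R_1,U_4,U_5,U_6,R_2,\ldots$, no edge joins variables more than four places apart.

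For the analysis only, fix a minimum cover of $\Gamma$, and for each edge $e$ choose an end $i(e)$ in this cover. Let $\Sigma'$ be obtained by replacing each $g_e$ in \eqref{eq:chain} by the vector $g'_e$ supported on $P_{i(e)}$ with $\sum_tg'_{et}a_t=b_e$. Since $(g_e-g'_e)^\tr U=(g_e-g'_e)^\tr\zeta/n$, the Kullback--Leibler divergence between the two laws of the whole sample is at most $\poly/n$. Their total variation distance therefore tends to zero.

Let $G_0$ consist of the band, the pairs $P_i$ for $i$ in the cover, and the two edges from each $R_e$ to $P_{i(e)}$. Its restriction to $U$ is an interval graph, and each $R_e$ has a complete neighbourhood. So $G_0$ is a triangulation of the graph of $\Sigma'$, with $\omega(G_0)\leq5$ and
\begin{equation}\label{eq:g0}
|G_0|=(3N-6)+3r+\tau\leq19r .
\end{equation}

By \eqref{eq:chain} and \eqref{eq:form}, the eigenvalues of both $\Sigma$ and $\Sigma'$ lie in $[n^{-2}N^{-c},N^c]$, for some absolute integer $c$. Multiplying both matrices by $\rho n^2N^c$ puts them in $[\rho,\rho n^3]$. This rescaling changes no graph, divergence or partial correlation, so we ignore it in the next subsection.

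\subsection{Graphs that fit the data}

Call a decomposable graph adequate if it contains the band and if, for each edge $e=ij$ of $\Gamma$, the set of neighbours of $R_e$ among the $U_t$ is $P_i$, is $P_j$, or has at least three members. We claim that, with $\Sigma'$ regarded as the truth,
\begin{equation}\label{eq:inadequate}
B(G)\geq1/\poly\quad\text{whenever $G$ is not adequate.}
\end{equation}

Every edge of the band has strength at least $1/\poly$ under $\Sigma'$, again because the first term of \eqref{eq:form} dominates. If $G$ omits such an edge, Proposition~\ref{prop:fit}(a) applies.

Otherwise, for some $e=ij$, the neighbours of $R_e$ among the $U_t$ are contained in a pair $\{s,t\}\notin\{P_i,P_j\}$. Choose a third index $u$, and consider the marginal distribution of $U_s,U_t,U_u$ and all variables other than the $U$'s. First omit the terms $\zeta/n$ from \eqref{eq:chain}. Then $(U_s,U_t,U_u)$ determines $\xi$, and the marginal precision matrix has norm at most $\poly$. Its entry for $(R_e,U_u)$ has modulus
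\[
|\det(b_e,a_s,a_t)|\,/\,|\det(a_u,a_s,a_t)|\geq1/\poly,
\]
because the numerator is a non-zero integer by \eqref{eq:general}. Restoring the terms $\zeta/n$ changes the marginal variance matrix, and hence its inverse, by at most $\poly/n$ in norm. So $R_e$ and $U_u$ have partial correlation at least $1/\poly$ in modulus, given the other variables in this margin. Those variables include every neighbour of $R_e$ in $G$, and \eqref{eq:inadequate} follows from Proposition~\ref{prop:fit}(b).

Now let $G$ be adequate, and let $I$ be the set of $i$ for which $P_i$ is an edge of $G$. If the neighbours of $R_e$ among the $U_t$ are exactly $P_i$, then $i\in I$. For otherwise a shortest path in $G[U]$ between the two members of $P_i$ would form a chordless cycle with $R_e$. Hence $R_e$ has at least three neighbours among the $U_t$ whenever $e$ is not covered by $I$. If there are $q$ uncovered edges, then
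\[
|G|\geq(3N-6)+|I|+3r+q .
\]
Adding to $I$ one end of each uncovered edge gives a cover of $\Gamma$. By \eqref{eq:g0}, its size is at most
\begin{equation}\label{eq:cover}
\tau+|G|-|G_0| .
\end{equation}

\subsection{Reading a vertex cover from a posterior draw}

Apply Proposition~\ref{prop:compare} to the rescaled $\Sigma'$, with $G'=G_0$ and $\ell=3(\gamma+1)\log p$. Its hypotheses hold for large $r$ in both cases of Theorem~\ref{thm:hard}, and in both cases $c_2\log p\leq\alpha=O\{(\log p)^2\}$. A vertex isolated in both $G$ and $G_0$ is not in $Z(G,G_0)$, so $z(G,G_0)\leq3(|G|+|G_0|)$. With probability tending to one, therefore, all decomposable $G$ satisfy
\begin{equation}\label{eq:hardbound}
\log\pi(G)\leq-\alpha(|G|-|G_0|)-2nB(G)+3c_3\ell(|G|+|G_0|).
\end{equation}

If $|G|\geq|G_0|+\epsilon r$, then $|G|+|G_0|\leq(1+38/\epsilon)(|G|-|G_0|)$. For large enough $c_2$, the right side of \eqref{eq:hardbound} is then at most $-3(|G|+1)\log p$. If $|G|<|G_0|+\epsilon r$ and $G$ is not adequate, the same bound holds, because $2nB(G)\geq n/\poly$ while $\alpha(|G|+|G_0|)$ and $\ell(|G|+|G_0|)$ are $O\{r(\log p)^2\}$. There are at most $p^{2g}$ graphs with $g$ edges, so these two kinds of graph have total posterior probability at most $\sum_{g\geq0}p^{-g-3}=o(1)$.

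This conclusion has probability $1-o(1)$ for data from $\Sigma'$, and hence also for data from $\Sigma$. The matrix $\Sigma$ can be computed from $\Gamma$ in polynomial time, and polynomially many digits of a sample $Y$ can be simulated with negligible total variation error. An algorithm as in Theorem~\ref{thm:hard} would return an adequate graph with $|G|<|G_0|+\epsilon r$, with probability at least $1/2-o(1)$. By \eqref{eq:cover} this yields a cover of size at most $\tau+\epsilon r$. Covers can be checked, so repeating the experiment gives $\mathrm{NP}=\mathrm{RP}$. This proves Theorem~\ref{thm:hard}.

\subsection{Strong edges without a bound on treewidth}

A simpler argument shows that \eqref{eq:cond} alone does not make sampling easy. Let $H$ be any graph, with adjacency matrix $A$. Take $K=I+A/(2p)$, $\beta=p^3$ and $n=p^{11}$. For large $p$, condition \eqref{eq:cond} holds with $k=p$, $\theta=1/(2p)$ and $\ell=\log p$.

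Let $G'$ be a triangulation of $H$ with fewest edges. Since $z(G,G')\leq p^2$, Propositions~\ref{prop:compare} and~\ref{prop:fit} give $\pi(G)\leq\exp(-p^3/2)$ for every $G$ that omits an edge of $H$ or has more edges than $G'$. With probability tending to one, a posterior draw is therefore a triangulation with fewest edges. Finding such a triangulation is NP-hard (Yannakakis, 1981).

\section{Discussion}

\subsection{Other work on posterior distributions over decomposable graphs}

Fitch et al.\ (2014) studied non-decomposable true graphs with $p$ fixed. They concluded that the posterior settles on minimal triangulations, and that the choice among them can remain data dependent. Niu et al.\ (2021) proved concentration on minimal triangulations for $p=O(n^a)$ with $a<1/3$, under a penalty $\beta$ growing as a power of $n$.

Lee and Cao (2021) proved selection consistency with $p$ much larger than $n$. They require a decomposable true graph having $O\{(n/\log p)^{1/3}\}$ edges in total. Theorem~\ref{thm:easy}(a) allows non-decomposable graphs with a number of edges proportional to $p$, and also bounds the clique sizes under the posterior. These two papers use a data-dependent scale matrix in the prior, whereas ours is fixed, and they do not assume bounded treewidth.

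\subsection{Other work on computation}

The junction tree sampler has been followed by sequential and parallel methods (Olsson et al., 2022; Elmasri, 2022). Theorem~\ref{thm:hard} applies to any such method that runs for a polynomial time, even if it is started at the true graph. Kangas et al.\ (2015) average over decomposable graphs for arbitrary data in exponential time. H\'ebert-Johnson et al.\ (2023) sample uniformly from decomposable graphs in polynomial time, but their recursion depends on a symmetry among the vertices that data destroy.

Srebro (2003) showed that maximizing the likelihood over networks of bounded treewidth is NP-hard, for data that need not come from such a network. Chickering et al.\ (2004) showed that large-sample learning of directed graphs is NP-hard, using generating models with hidden variables. In Theorem~\ref{thm:hard} every variable is observed, the true model belongs to the class being fitted, and the data are a random sample from it.

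\subsection{Limits of the present results}

The exponent in the cost of \eqref{eq:rec} is about $5k$, and we make no claim that the direct sampler is competitive in practice. We have treated only Gaussian models. Some dependence on $L$ in \eqref{eq:cond} is to be expected, since deleting one edge of a cycle of length $L$ saves $L-2$ edges in its triangulation, but we do not know whether $L^2$ can be replaced by $L$.

The chains in Theorem~\ref{thm:hard} are nearly collinear, with condition numbers growing as a power of $n$. We have not settled the case of bounded treewidth, bounded condition number and arbitrarily weak edges. Nor do we know whether the order four can be reduced to two, the order of the test chain used by Green and Thomas (2013).

\section*{Appendices}

\subsection*{Appendix 1: Proofs for the perturbations}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Suppose $G$ is not already a minimal triangulation with $\omega(G)\leq w$. It is enough to find a triangulation $G'$ with $|G'|<|G|$ and $|Z(G,G')|\leq6w(|G|-|G'|)$, since we can then iterate and add the bounds.

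If $\omega(G)\leq w$, then $G$ is not minimal, so some single edge can be deleted to leave a triangulation (Rose et al., 1976). That edge lies in exactly one clique, and this clique contains $Z(G,G')$.

Otherwise, put $h=k+1$ and let $W$ be a clique of size $\kappa\geq5h$. There is a set of at most $h$ vertices whose removal from $F$ leaves no component with more than $\kappa/2$ vertices of $W$ (Robertson and Seymour, 1986). These components and the individual removed vertices can be grouped into two classes, each containing at least a third of $W$. Let $W=W_1\cup W_2$ be the resulting partition.

Call $(A_1,A_2)$ a split if $A_1\cup A_2=V$, $W_i\subseteq A_i$, and every edge of $F$ lies within $A_1$ or within $A_2$. Write $X=A_1\cap A_2$. Adding the removed vertices to both classes gives a split with $|X|\leq h$. Fix a perfect ordering of $G$ beginning with $W$, and call $v$ mixed if $S_v\cup\{v\}$ is contained in neither $A_i$. Choose a split minimizing first $|X|$, then the sum of the positions of the members of $X$, and then the number of mixed vertices.

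For $v\notin W$ and $i\in\{1,2\}$, replace $A_i$ by $A_i\cup T_v\cup S_v$ and $A_{3-i}$ by $A_{3-i}\setminus T_v$. By \eqref{eq:forest}, and because $T_v\cap W=\emptyset$, this gives another split. Its intersection is $(X\setminus T_v)\cup(S_v\setminus A_i)$. We draw two conclusions for $v\notin W$.
\begin{enumerate}
\item[(A)] If $X\cap T_v\neq\emptyset$, then $|X\cap T_v|<|S_v\setminus A_i|$. Otherwise the exchange would reduce $|X|$, or keep it and reduce the sum of positions, since all of $S_v$ precedes all of $T_v$.
\item[(B)] If $S_v\subseteq A_i$, then $T_v$ contains no member of $X$ and no mixed vertex. The first assertion follows from (A). For the second, the exchange now preserves $X$, leaves no vertex of $T_v$ mixed, and does not change the status of any other vertex.
\end{enumerate}

Reorder the vertices by moving $X$ to the front, and define $G'$ by its sets $S'_v$ of earlier neighbours. Make $X$ complete. For $v\in A_i\setminus X$ put
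\[
S'_v=(S_v\cap A_i)\cup X_v,\qquad
X_v=\begin{cases}X,&v\in W,\\ X\cap T_v,&v\notin W.\end{cases}
\]
Then $G'$ contains each $G[A_i]$, and hence $F$. Indeed, let $u\in S_v$ with $u,v\in A_i$. If $v\notin X$ then $u\in S'_v$; if only $v$ is in $X$ then $v\in X_u$; and $X$ is complete. Each $S'_v$ is complete in $G'$, since its two parts are complete and $X_v\subseteq X_u$ for $u\in(S_v\cap A_i)\setminus X$. So $G'$ is a triangulation of $F$.

We next count edges. For $v\notin W\cup X$, (B) gives $S'_v=S_v$ if $v$ is not mixed, and (A) gives $|S'_v|<|S_v|$ if it is. Let $q$ be the number of these mixed vertices. The sets $S'_v$ with $v\in W\cup X$ account for exactly the edges of $G'[W\cup X]$. Compared with $G[W]$, this graph loses the edges between $W_1\setminus X$ and $W_2\setminus X$, which number at least $2\kappa^2/9-\kappa|X\cap W|$. It gains at most $\kappa|X\setminus W|+h^2/2$ edges. As $\kappa\geq5h\geq10$,
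\[
|G|-|G'|\geq q+\frac{2\kappa^2}{9}-\kappa h-\frac{h^2}{2}\geq q+\frac{\kappa^2}{450}\geq q+\frac{\kappa+h}{54}.
\]

Finally, let $Z_0$ consist of $W$, $X$ and the mixed vertices. If $u$ is mixed and $v\in S_u\setminus W$, then $u\in T_v$, so $v$ is mixed by (B). Thus $S_u\subseteq Z_0$ for mixed $u$. A set complete in $G$ but not in $G'$ lies in neither $A_i$, so its last vertex in the old order is mixed. A set complete in $G'$ but not in $G$ has a last vertex, in the new order, that is mixed or belongs to $W\cup X$. In each case the set lies in $Z_0$. Hence
\[
|Z(G,G')|\leq\kappa+h+q\leq54(|G|-|G'|),
\]
and $54\leq6w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Apply Proposition~\ref{prop:thin} to $G$, regarded as a triangulation of $G\cap H$, to obtain $G_1$. The $2\nu$ vertices of a largest matching in $H\setminus G$ meet every edge of $H\setminus G_1$. Call a prime component of $H$ damaged if it contains one of these vertices. The damaged components together have at most $b$ vertices.

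Fix a triangulation $G^*$ of $H$ with $\omega(G^*)\leq k+1$. Let $G_2$ be the union of $G^*[P]$ over damaged prime components $P$ and of $G_1[P]$ over the others. Each piece is a triangulation of $H[P]$, and the pieces are glued along complete sets. So $G_2$ is a triangulation of $H$ with $\omega(G_2)\leq w$. Also $|G_2\setminus G_1|\leq kb$, which gives
\[
|G_1|-|G_2|\geq-kb,\qquad |G_1\triangle G_2|\leq|G_1|-|G_2|+2kb .
\]

A set complete in exactly one of $G_1$ and $G_2$ contains some edge $uv$ of $G_1\triangle G_2$. Any vertex of the set that is not incident with $G_1\triangle G_2$ is a common neighbour of $u$ and $v$ in both graphs. In the graph lacking $uv$, the common neighbours form a complete set, since there is no chordless four-cycle; so there are at most $w-1$ of them. Hence $|Z(G_1,G_2)|\leq(w+1)|G_1\triangle G_2|$.

Apply Proposition~\ref{prop:thin} again, to $G_2$ and $H$, to obtain $G'\in\T$. Adding the three steps gives $x\geq kb$ and $|Z|\leq6wx$, where $Z=Z(G,G')$. Since $|G'[Z]|\leq w|Z|$ and $|G[Z]|\leq|G'[Z]|+x$, we have
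\[
z(G,G')\leq6w(2w+1)x+x\leq14w^2x. \qedhere
\]
\end{proof}

\subsection*{Appendix 2: Likelihood ratios}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Write $\psi=\chi+\lambda$, where $\lambda(A)=\log f(Y_A)$ is the true log density of the columns $A$. We bound the two parts separately. Implied constants depend only on $\delta$.

Fix $v\notin S$, and put $s=|S|$ and $t=(s+1)\ell$. Write $X=Y_S$ and $Y_v=Xb+\sigma e$, where $e\sim N_n(0,I)$ is independent of $X$. The eigenvalue bounds give $\log\sigma^2=\log\rho+O(\ell)$ and $1+\|b\|^2\leq\ell\sigma^2$. Under the prior, the residual precision is $\chi^2_{\delta+s}$, and the regression coefficients are independent centred normal variables with the residual variance. With $a=(\delta+s)/2$, integration gives
\[
\frac{m(Y_{S\cup\{v\}})}{m(Y_S)}
=\frac{\Gamma(a+n/2)}{\Gamma(1/2)^{n}\,\Gamma(a)}\,\det(I+X^\tr X)^{-1/2}\,(1+J)^{-a-n/2},
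\]
where $J=\min_{b'}(\|Y_v-Xb'\|^2+\|b'\|^2)$.

Suppose first that $n\geq c_4t$, for a large constant $c_4$. Standard tail bounds for chi-squared variables and Gaussian matrices (Vershynin, 2018) show that, outside an event of probability $O(e^{-3t})$, the projection of $e$ on the columns of $X$ has squared length $O(t)$, and
\[
\|e\|^2=n+O\{(nt)^{1/2}\},\qquad \tfrac12n\Sigma_S\preceq X^\tr X\preceq2n\Sigma_S .
\]
Define $u$ by $1+J=n\sigma^2u$. Bounding $J$ below by the residual sum of squares, and above by its value at $b'=b$, gives $nu=\|e\|^2+O(t)$. Hence $u=1+O\{(t/n)^{1/2}\}$. Also $\log\det(I+X^\tr X)=s\log(n\rho)+O(t)$ and $\log\Gamma(a)=O(t)$, and by Stirling's formula
\[
\log\Gamma(a+n/2)=(a+n/2-1/2)\log(n/2)-n/2+O(t).
\]
Subtract the true conditional log density of $Y_v$. The terms of order $n$ leave only $(n/2)(u-1-\log u)$, which is $O(t)$. We obtain
\begin{equation}\label{eq:family}
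\chi(S\cup\{v\})-\chi(S)=-\tfrac12\log n-\tfrac12\delta\log\rho-\alpha s+O(t).
\end{equation}

Suppose instead that $n<c_4t$. Taking $c_3\geq c_4$, this can happen only when $\rho=1$, and then $\log n\leq\log(c_4p\ell)=O(\ell)$. The ratio of $m(Y_{S\cup\{v\}})/m(Y_S)$ to the true conditional density has expectation one, so it exceeds $e^{3t}$ with probability at most $e^{-3t}$. Outside that event, \eqref{eq:family} holds as an upper bound.

There are at most $p^{s+1}\leq e^t$ pairs $(v,S)$ with $|S|=s$, so all these bounds hold together with probability $1-O(p^{-2})$. Let $Z=Z(G,G')$. Sum the upper bound along a perfect ordering of $G[Z]$, and the lower bound along one of $G'[Z]$; the latter is available because $c_3\,\omega(G')\ell\leq n$. Both sums have $|Z|$ terms, so the first two terms of \eqref{eq:family} cancel. By \eqref{eq:local},
\begin{equation}\label{eq:chi}
\chi(G)-\chi(G')\leq-\alpha(|G|-|G'|)+O\{\ell\,z(G,G')\}.
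\end{equation}

Since $G'\supseteq H$, we have $\lambda(G)-\lambda(G')=\log\{f_G(Y)/f(Y)\}$. The square root of this likelihood ratio has expectation $e^{-nB(G)}$. By \eqref{eq:local}, the ratio as a function of $Y$, and therefore also $B(G)$, depends on $(G,G')$ only through the triple $(Z,G[Z],G'[Z])$. For a triple of size $z\geq1$, Markov's inequality shows that
\[
\lambda(G)-\lambda(G')\leq-2nB(G)+6z\log p
\]
except with probability $p^{-3z}$. Summed over all triples, these exceptional probabilities total at most $2/p$. Adding \eqref{eq:chi} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Let $K_G$ be the precision matrix of $f_G$, and let $\mu_1,\ldots,\mu_p$ be its eigenvalues relative to $K$. Simultaneous diagonalization gives
\[
B(G)=\tfrac12\sum_i\log\cosh(\tfrac12\log\mu_i),
\]
and each $i$ with $|\log\mu_i|\geq\theta$ contributes at least $\theta^2/20$.

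For (a), restrict both quadratic forms to the $2j$ end vertices, and scale $K$ to have unit diagonal. Then $K_G$ is diagonal, while $K$ consists of $j$ blocks of order two, with off-diagonal entries of modulus at least $\theta$. In each block, the Rayleigh quotients at $(1,1)$ and $(1,-1)$ differ by a factor of at least $(1+\theta)/(1-\theta)\geq e^{2\theta}$. So each block has a relative eigenvalue that is at least $e^\theta$ or at most $e^{-\theta}$. By the Courant--Fischer theorem, the full matrices have at least as many relative eigenvalues of each kind as their restrictions. This proves (a).

For (b), marginalize both densities to $S\cup\{u,v\}$, which cannot increase the Bhattacharyya distance. The marginal precision matrix of $f_G$ vanishes at $(u,v)$, and the preceding argument applies with $j=1$.
\end{proof}

\subsection*{Appendix 3: Correctness of the recursion}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
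By induction, a graph in $\G(C)$ contains $H[C\cup S]$, has $S$ complete, and is obtained by gluing decomposable graphs along complete sets. So the members of $\G$ are triangulations of $H$.

For a graph $G$ on $C\cup S$, let $U$ be the set of vertices of $C$ joined in $G$ to all of $S$. Suppose $G\in\G(C)$ is built from $Q$, so that $Q\subseteq U$. In case (a) we have $t\in U$. In case (b), the $G$-neighbours of $D_t$ are exactly $N(D_t)$, which omits a vertex of $S$. Then $D_t\cap U=\emptyset$, so $t\notin U$, $D_t$ is the component of $t$ in $G[C\setminus U]$, and $Q$ is its neighbourhood in $C$. Thus $G$ determines $Q$. It also determines the graph chosen from each $\G(D)$, namely $G[D\cup N(D)]$, and uniqueness follows by induction.

Now let $G\in\T$. If $A$ is complete in $G$, then
\begin{equation}\label{eq:tight}
\text{no edge of $G$ joins different components of $H[V\setminus A]$,}
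\end{equation}
since deleting all such edges would leave a smaller triangulation. In particular no edge of $G$ joins different components of $H$. It therefore suffices to show, by induction on $|C|$, that $G[C\cup S]\in\G(C)$ whenever $C$ is a block and $S=N(C)$ is complete in $G$.

Define $U$ as above. If $t\in U$, take $Q=\{t\}$. Otherwise let $D^*$ be the component of $t$ in $G[C\setminus U]$, and let $Q\subseteq U$ be its set of $G$-neighbours in $C$.

In the second case some $s\in S$ has no $G$-neighbour in $D^*$. To see this, take a perfect ordering of $G[S\cup D^*]$ beginning with $S$, and let $v$ be the first vertex of $D^*$. As $D^*$ is connected, \eqref{eq:forest} gives $T_v=D^*$, so every neighbour of $D^*$ in $S$ is a neighbour of $v$; and $v\notin U$. It follows that $D^*\neq C$, so $Q$ is non-empty. It also follows that $Q$ is complete, since a shortest path through $D^*$ between two non-adjacent members of $Q$ would form a chordless cycle with $s$.

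In both cases $S\cup Q$ is complete in $G$, and so has at most $w$ vertices. By \eqref{eq:tight} with $A=S\cup Q$, the graphs $G[C\setminus Q]$ and $H[C\setminus Q]$ have the same components. For each such component $D$, the set $N(D)\subseteq S\cup Q$ is complete in $G$, and \eqref{eq:tight} with $A=N(D)$ shows that it is also the $G$-neighbourhood of $D$. Hence $Q$ is admissible, with $D_t=D^*$ in the second case. Moreover $G[C\cup S]$ is the union of the complete graph on $S\cup Q$ and the graphs $G[D\cup N(D)]$, each of which lies in $\G(D)$ by induction.
\end{proof}

\end{document}
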